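\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\newcommand{\nomI}{\mathcal{I}^0}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bi}{{(i)}}
\newcommand{\bij}{{(i,j)}}

\begin{document}

\title{Multiple Loop Self-Triggered Model Predictive Control with Exact
Stabilizability Conditions and Cost Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider $s$ unconstrained linear time-invariant processes of order at most
$n$ which share a network carrying one sample per time step. Inputs are held
between samples, and each loop has a finite set of permitted sampling
intervals. We give a necessary and sufficient condition for the existence of a
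causal policy which returns all states to zero after every disturbance of
finite duration. Whenever it holds, a self-triggered model predictive
controller, stored as a table of feedback gains, is conflict free and
exponentially stabilizing. If the intervals $1,\dots,\gamma$ are permitted and
$\gamma>s$, the condition holds for all stabilizable processes, with no
assumption on their eigenvalues. For $\gamma=s\geq2$ it can fail. For
$\gamma>s$ we also show that the disturbance free cost of each loop is at most
$\kappa$ times its optimal cost on a dedicated network, where $\kappa$ depends
only on $n$, $s$, $\gamma$ and a bound $a$ on the weighted norms of the system
matrices. For fixed $a>1$, $n,s\geq2$ and a load $s/\gamma$ bounded away from
one, $\ln\kappa$ grows like $ns$, and no policy achieves a smaller order.
\end{abstract}

\section{Introduction}
When several control loops are closed over one wireless channel, only one
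sensor can transmit at a time, and each actuator must hold its value while the
other loops are served. Self-triggered control \cite{vel03} suits this
situation, since transmission times are decided in advance and can be
scheduled. This paper asks which processes can be stabilized over such a
network, and how much performance is lost by sharing it.

Our starting point is the self-triggered model predictive control (MPC) of
Henriksson, Quevedo, Peters, Sandberg and Johansson \cite{hen15}. In their
scheme a loop optimizes its next sampling interval and reserves every $p$th
slot thereafter. Their main stability result \cite[Thm.~5]{hen15} concerns $s$
controllable processes with a common set of intervals containing $1,\dots,s$.
It asserts ultimate boundedness, and convergence is deduced under a further
eigenvalue condition. The argument needs each process to remain controllable
when it is down sampled by $p$. The hypotheses stated in \cite{hen15} do not
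ensure this, and Section~\ref{sec:examples} gives processes which satisfy them
but which no policy can stabilize.

The main contribution of this paper is to replace those hypotheses by a
necessary and sufficient condition, valid for arbitrary and possibly different
finite sets of intervals (Theorem~\ref{thm:main}). We let each loop reserve a
periodic pattern of unequal intervals. With a suitable choice of patterns, the
resulting MPC is exponentially stabilizing whenever any causal policy can
reject all disturbances of finite duration. For the interval sets of
\cite{hen15}, one permitted interval longer than $s$ is enough to stabilize all
stabilizable processes, and the patterns depend on the processes only through a
bound $n$ on their order (Corollary~\ref{cor:spare}).

We then compare each loop with the linear quadratic regulator (LQR) on a
dedicated network. When the intervals $1,\dots,\gamma$ are permitted and
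$\gamma>s$, the ratio of the costs has a bound which does not depend on the
input matrices, the input weights, or the distance to loss of stabilizability
(Theorem~\ref{thm:upper}). For system matrices of weighted norm at most $a>1$,
the bound is exponential in $ns$ if the load $s/\gamma$ is bounded away from
one. For $n,s\geq2$, a lower bound valid for all policies shows that this order
is the right one (Theorem~\ref{thm:lower}).

That periodic sampling can destroy controllability is classical \cite{kal63}.
Kreisselmeier \cite{kre99} showed that, in continuous time, a periodic
nonequidistant pattern avoids the loss for all systems of a given order. Our
simplest pattern is an integer counterpart of his idea. Irregular sampling of
discrete-time systems is studied from the observability side in \cite{kra22}.
Periodic communication sequences which preserve reachability are constructed in
\cite{zha06}, where inputs that are not served are set to zero. For held
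inputs, \cite{lon09} and \cite{kon10} obtain preservation under conditions
which relate the sequence to the eigenvalues of the plant. In \cite{jun18} it
is shown to be decidable whether a plant is stabilizable under all data loss
signals of an automaton.

Scheduling of several plants is treated with zero inputs between transmissions
in \cite{kun20}, \cite{das23} and \cite{zho26}, and it is connected to pinwheel
scheduling in \cite{bah20}. Improving on-line upon a periodic base policy is
the rollout principle \cite{ber95}, used for event-triggered control in
\cite{ant14}. Its recent form \cite{nis26} still assumes a non-pathological
base period. In \cite{gom14} a single self-triggered loop, which may transmit
whenever it needs to, is kept within a given factor of the LQR cost.

We take the architecture, the sampling cost and the reservation mechanism from
\cite{hen15}, and the comparison with a base policy from \cite{ant14} and
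\cite{gom14}. To our knowledge, the exact condition for held inputs on a shared
network is new, as are the uniform cost bounds and the matching lower bound.

Section~\ref{sec:architecture} defines the problem.
Sections~\ref{sec:patterns} and~\ref{sec:cost} introduce sampling patterns and
their optimal costs. Section~\ref{sec:single} shows, for a single loop, when
one pattern can do the work of another. Section~\ref{sec:multi} contains the
algorithm and the results for multiple loops. Examples follow in
Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

\section{Networked Control Architecture}\label{sec:architecture}
Process $\ell\in\{1,\dots,s\}$ has the dynamics
\begin{equation}\label{eq:process}
x_\ell(k+1)=A_\ell x_\ell(k)+B_\ell u_\ell(k)+w_\ell(k),
\end{equation}
with $x_\ell(k),w_\ell(k)\in\mathbb{R}^{n_\ell}$,
$u_\ell(k)\in\mathbb{R}^{m_\ell}$ and $n_\ell\leq n$. Throughout we write
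\[
\nu=n+1 .
\]
Loop $\ell$ has a finite non-empty set $\nomI_\ell\subset\N^+$ of permitted
sampling intervals, with largest element $\gamma_\ell$. As in \cite{hen15}, the
controller knows the initial states and sets all inputs at $k=0$. For $k\geq1$
the following rules apply.
\begin{enumerate}
\item At most one sensor transmits at each time.
\item Sensor $\ell$ first transmits no later than at time $\gamma_\ell$. Each
of its transmissions is followed by the next one after an interval in
$\nomI_\ell$.
\item Unless sensor $\ell$ transmits at time $k$, $u_\ell(k)=u_\ell(k-1)$.
\end{enumerate}

\begin{definition}\label{def:policy}
A \emph{policy} is any deterministic law which obeys these rules and selects
the transmission and the inputs at time $k$ from the states of all processes up
to time $k$. It is \emph{stabilizing} if all states tend to zero, for all
initial states and all disturbances with finitely many non-zero values.
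\end{definition}

\begin{remark}
Policies may be nonlinear, time-varying or event-triggered. Our controller will
only use the transmitted samples. The disturbances in
Definition~\ref{def:policy} exclude schemes which steer an unstable mode
exactly to zero once and then give up all control over it.
\end{remark}

Given symmetric weights $0<Q_\ell$ and $0<R_\ell$, performance is measured, for
$w_\ell=0$, by
\[
J_\ell=\sum_{k=0}^\infty\Big(\|x_\ell(k)\|^2_{Q_\ell}
+\|u_\ell(k)\|^2_{R_\ell}\Big).
\]
Its minimum over all input sequences, the LQR cost, is denoted $J_\ell^*$. For
a matrix, $\|A\|_Q$ is the norm induced by $\|x\|_Q=(x^TQx)^{1/2}$.

\section{Periodic Sampling Patterns}\label{sec:patterns}
Until Section~\ref{sec:multi} we study one process of order at most $n$, set
$w=0$ and omit the index $\ell$. Holding the input for $i$ steps gives the pair
\[
A^\bi=A^i,\qquad B^\bi=\sum_{l=0}^{i-1}A^lB .
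\]

\begin{definition}
A \emph{pattern} is a non-empty set $T\subseteq\Z$ with $T+p=T$ for some period
$p\in\N^+$. Its points are numbered increasingly, with $t_0,\dots,t_{h-1}$
those in $[0,p)$. Its \emph{gaps} are $g_j=t_{j+1}-t_j$, and they depend only
on $j$ modulo $h$. An input is \emph{$T$-held} if $u(k)=u(k-1)$ for all
$k\geq0$ outside $T$, where $u(-1)=0$.
\end{definition}

From time $t_j$ to time $t_j+p$ the process is described by the lifted pair
$(A^p,\mathcal{B}_j)$, where $\mathcal{B}_j$ has the block columns
\[
A^{t_{j+h}-t_{r+1}}B^{(g_r)},\qquad r=j,\dots,j+h-1 .
\]

\begin{lemma}\label{lem:lift}
The following are equivalent.
\begin{enumerate}
\item[(a)] $(A^p,\mathcal{B}_j)$ is stabilizable for some $j$.
\item[(b)] $(A^p,\mathcal{B}_j)$ is stabilizable for every $j$.
\item[(c)] For every $x(0)$, some $T$-held input gives $J<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
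See Appendix~\ref{app:lift}.
\end{proof}

We then call the process \emph{stabilizable on $T$}. This property is checked
by the Hautus test, and it is unchanged if $T$ is translated. For $T=\Z$ it is
ordinary stabilizability.

\section{Predicted Cost Minimization}\label{sec:cost}
The controller predicts as follows. It holds the input for $i$ steps, and from
then on it samples with the intervals $g_j,g_{j+1},\dots$. Both $i$ and $j$ are
decision variables. The prediction of \cite{hen15} is the case $h=1$. As there,
define symmetric $Q^\bi$, $R^\bi$ and a matrix $N^\bi$ by writing the cost of
holding $u$ for $i$ steps from the state $x$ as
\[
x^TQ^\bi x+u^TR^\bi u+2x^TN^\bi u .
\]
The next lemma is standard periodic linear quadratic theory.

\begin{lemma}\label{lem:riccati}
Let the process be stabilizable on $T$. The least cost from the state $x$ with
the sampling intervals $g_j,g_{j+1},\dots$ is $\|x\|^2_{P^{[j]}}$ for a matrix
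$P^{[j]}\geq Q$. With the intervals $i,g_j,g_{j+1},\dots$ it is
$\|x\|^2_{P^\bij}$, and the first optimal input is $-L^\bij x$, where
\begin{equation}\label{eq:table}
\begin{aligned}
M^\bij&={A^\bi}^TP^{[j]}B^\bi+N^\bi,\\
L^\bij&=\big(R^\bi+{B^\bi}^TP^{[j]}B^\bi\big)^{-1}{M^\bij}^T,\\
P^\bij&=Q^\bi+{A^\bi}^TP^{[j]}A^\bi-M^\bij L^\bij .
\end{aligned}
\end{equation}
Moreover $P^{[j]}=P^{(g_j,j+1)}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

For $1\leq i\leq\gamma$ and $j$ modulo $h$, the matrices (\ref{eq:table}) form
a finite table which is computed off-line.

\section{Single Loop Analysis}\label{sec:single}
We want a sparse pattern $T$ to imitate another pattern $U$. The idea is to
replace a step in the input at a time $t\in U$ by a few steps at times in
$T\cap[t,t+H]$, so that the state is the same from time $t+H$ on. By the
Cayley--Hamilton theorem this is a question about scalar polynomials.

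\begin{definition}\label{def:cover}
The pattern $T$ \emph{covers} the pattern $U$ with \emph{delay} $H\in\N^+$ and
\emph{gain} $G\geq1$ if the following holds. For every $t\in U$ and every monic
real polynomial $\psi$ of degree $\nu$ with all roots in the closed unit disc,
there are real numbers $c_0,\dots,c_H$ such that $c_l=0$ if $t+l\notin T$,
$\sum_l|c_l|\leq G$, and
\begin{equation}\label{eq:cover}
z^H\equiv\sum_{l=0}^Hc_lz^{H-l}\pmod{\psi}.
\end{equation}
\end{definition}

\begin{theorem}[Transfer of cost]\label{thm:transfer}
Let $T$ cover $U$ with delay $H$ and gain $G$, and let
$a\geq\max\{1,\|A\|_Q\}$. For every $x(0)$ and every $U$-held input with cost
$J$, there is a $T$-held input with cost at most $\kappa J$, where
\begin{equation}\label{eq:kappa}
\kappa=25\,G^2H^4a^{2H}.
\end{equation}
In particular, a process which is stabilizable on $U$ is stabilizable on $T$.
\end{theorem}
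\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

Covering can be verified with arithmetic progressions. For $S\subseteq\Z$, let
$S'$ consist of $S$ and of all $t$ such that, for some $q\in\N^+$, the set $S$
contains $\nu$ consecutive terms of $t,t+q,t+2q,\dots$. Put $S''=(S')'$ and
\[
G_H=(6H/n)^{2n}.
\]

\begin{lemma}\label{lem:grid}
(a) If $H\geq n$ and $t\in(T\cap[t,t+H])''$ for all $t\in U$, then $T$ covers
$U$ with delay $H$ and gain $G_H$.

(b) Let $d,q,p\in\N^+$ satisfy $d\mid q$ and $p\equiv\pm d\pmod q$. If
\[
T\supseteq\{r+iq+bp\mid 0\leq i\leq n,\ b\in\Z\},
\]
then $T$ covers $r+d\Z$ with gain $G_H$ for every delay $H\geq\nu(p+q)+nd$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

For $\gamma\geq2$, the \emph{leap pattern} is obtained by repeating $n$ gaps of
length $\gamma$ followed by one gap of length $\gamma-1$. It has $\nu$ points
per period, and for even $n$ this cannot be improved.

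\begin{lemma}\label{lem:leap}
The leap pattern covers $\Z$ with delay $H=\nu(\nu+1)\gamma$ and gain $G_H$.
Conversely, let $n$ be even and let $T\neq\Z$ have at most $n$ points per
period. Then some controllable process of order at most $n$ is not stabilizable
on $T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:leap}.
\end{proof}

The delay is the exponent in (\ref{eq:kappa}), and for the leap pattern it is
quadratic in $n$. Placing the short gaps on many scales makes it almost linear.

\begin{lemma}\label{lem:stair}
For every $\gamma\geq2$ there is a pattern with gaps in $\{\gamma-1,\gamma\}$
which covers $\Z$ with a delay $H\leq6\nu\gamma\log_2^2(6\nu)$ and a gain
depending only on $n$ and $\gamma$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stair}.
\end{proof}

\section{Multiple Loops on a Shared Network}\label{sec:multi}

\subsection{Self-Triggered MPC}
A \emph{plan} is a family of pairwise disjoint patterns $T_1,\dots,T_s$ such
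that the gaps $g_{\ell,j}$ of $T_\ell$ belong to $\nomI_\ell$. Assume that each
process is stabilizable on its pattern, so that its table (\ref{eq:table})
exists. Loop $\ell$ always holds a \emph{reservation} of the form
\[
S_\ell(t,j)=\{t,\ t+g_{\ell,j},\ t+g_{\ell,j}+g_{\ell,j+1},\ \dots\},
\]
where $t$ is its next transmission time. At $k=0$ it reserves
$T_\ell\cap\N^+=S_\ell(t,j)$ and applies $u_\ell(0)=-L_\ell^{(t,j)}x_\ell(0)$.
Let $\alpha_\ell\geq0$ be the weight on sampling.

\begin{algorithm}\label{alg:mpc}
Self-Triggered MPC with Reserved Patterns\hspace*{\fill}
\begin{enumerate}
\item At time $k$, the sensor $\ell$ whose reservation has the form
$S_\ell(k,j_0)$, if there is one, transmits $x=x_\ell(k)$.
\item The controller forms the set $\mathcal{F}$ of pairs $(i,j)$ with
$i\in\nomI_\ell$ such that $S_\ell(k+i,j)$ meets no reservation of another loop
and
\begin{equation}\label{eq:guard}
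\|x\|^2_{P_\ell^\bij}\leq\|x\|^2_{P_\ell^{[j_0]}} .
\end{equation}
\item It selects a pair $(i,j)\in\mathcal{F}$ which minimizes
\[
\frac{\alpha_\ell}{i}+\|x\|^2_{P_\ell^\bij}.
\]
\item The input $-L_\ell^\bij x$ is held until time $k+i$, and the reservation
of loop $\ell$ becomes $S_\ell(k+i,j)$.
\end{enumerate}
\end{algorithm}

\begin{remark}
If $\gamma_\ell=\gamma$ for all $\ell$ and all patterns are residue classes
modulo $\gamma$, then omitting (\ref{eq:guard}) does not change the minimizers.
Apart from the initialization, we then recover \cite[Algorithm~2]{hen15} with
$p=\gamma$. In general (\ref{eq:guard}) stops the sampling cost from postponing
the short intervals forever.
\end{remark}

\begin{theorem}[Closed loop guarantees]\label{thm:loop}
Suppose that each process is stabilizable on its pattern in the plan. Then
$\mathcal{F}$ is never empty, and Algorithm~\ref{alg:mpc} obeys the rules of
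Section~\ref{sec:architecture}. There are $C>0$ and $\rho\in(0,1)$, independent
of $\alpha_1,\dots,\alpha_s$, such that
\begin{equation}\label{eq:iss}
\|x_\ell(k)\|\leq C\rho^k\|x_\ell(0)\|
+C\sum_{l=0}^{k-1}\rho^{k-l}\|w_\ell(l)\|
\end{equation}
for all $\ell$, $k$, initial states and disturbances. For $w_\ell=0$, the cost
$J_\ell$ is at most that of any $T_\ell$-held input. All of this remains true
if $\mathcal{F}$ is replaced by a subset containing $(g_{\ell,j_0},j_0+1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

\subsection{Schedulability}
To find a suitable plan we keep track of the \emph{age} of each loop, that is,
the time since its latest transmission. The \emph{schedule graph} has as
vertices the integer vectors $v=(v_1,\dots,v_s)$ with distinct entries
$0\leq v_\ell<\gamma_\ell$. There is an edge from $v$ to $v^+$ if, for each
$\ell$, either $v^+_\ell=v_\ell+1$, or $v_\ell^+=0$ and
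$v_\ell+1\in\nomI_\ell$. Under any policy, the ages follow a walk in this graph
from time $\max_\ell\gamma_\ell$ on. Conversely, a closed walk $v(k)$, repeated
periodically, defines the plan $T_\ell=\{k\mid v_\ell(k)=0\}$.

By a \emph{component} we mean a strongly connected component $\mathcal{K}$
which contains an edge. Let $d$ be the greatest common divisor of the lengths
of its closed walks. We use two standard facts. Each vertex of $\mathcal{K}$
lies on closed walks of all sufficiently large lengths divisible by $d$. There
is a map $\phi:\mathcal{K}\to\Z/d\Z$, unique up to a constant, which increases
by one along each edge of $\mathcal{K}$. Define the patterns
\[
U_\ell(\mathcal{K})=\bigcup_{v\in\mathcal{K}:\ v_\ell=0}\big(\phi(v)+d\Z\big).
\]
They contain all times at which a loop could transmit within $\mathcal{K}$.
They may overlap, so they need not form a plan. Nevertheless, one plan imitates
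all of them at once.

\begin{lemma}\label{lem:plan}
For each component $\mathcal{K}$ there is a plan, depending only on
$\mathcal{K}$ and $n$, in which $T_\ell$ covers $U_\ell(\mathcal{K})$ for every
$\ell$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Stability}
We can now state the main result.

\begin{theorem}[Exact stabilizability condition]\label{thm:main}
For any processes (\ref{eq:process}) and any finite non-empty sets
$\nomI_\ell\subset\N^+$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a stabilizing policy in the sense of
Definition~\ref{def:policy}.
\item[(b)] There is a component $\mathcal{K}$ such that, for every $\ell$,
process $\ell$ is stabilizable on $U_\ell(\mathcal{K})$.
\item[(c)] There is a plan for which Algorithm~\ref{alg:mpc} is well defined,
is conflict free and satisfies (\ref{eq:iss}), for every choice of $0<Q_\ell$,
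$0<R_\ell$ and $\alpha_\ell\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Condition (b) consists of finitely many Hautus tests, but the graph can be
exponentially large. An efficient general test is not to be expected. For
stable processes and $\nomI_\ell=\{1,\dots,\gamma_\ell\}$, condition (b) is the
pinwheel scheduling problem, which is PSPACE-complete \cite{fot26}.
\end{remark}

A little spare capacity makes the test unnecessary.

\begin{corollary}[Spare capacity]\label{cor:spare}
Let all pairs $(A_\ell,B_\ell)$ be stabilizable. The statements of
Theorem~\ref{thm:main} hold in each of the following cases.
\begin{enumerate}
\item[(i)] For some $\gamma>s$, every $\nomI_\ell$ contains $\gamma-1$ and
$\gamma$.
\item[(ii)] For some $\gamma>s$, every $\nomI_\ell$ contains $1,\dots,s$ and
$\gamma$.
\item[(iii)] $\nomI_\ell=\{1,\dots,\gamma_\ell\}$ for every $\ell$, and
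$\sum_\ell1/\gamma_\ell<5/6$.
\end{enumerate}
The plan can be chosen to depend only on $n$ and the sets $\nomI_\ell$, and so
that $J_\ell\leq\kappa J_\ell^*$, where $\kappa$ depends only on these data and
on a bound for $\|A_\ell\|_{Q_\ell}$.

If instead $\nomI_\ell=\{1,\dots,s\}$ for every $\ell$, the statements hold if
and only if all pairs $(A_\ell^{(s)},B_\ell^{(s)})$ are stabilizable.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:spare}.
\end{proof}

Case (ii) and the last statement together settle all interval sets admitted in
\cite[Thm.~5]{hen15}. Case (iii) rests on Kawamura's density theorem
\cite{kaw24}. Its constant cannot be raised, since the limits
$(\gamma_1,\gamma_2,\gamma_3)=(2,3,m)$ admit no schedule for any $m$.

\begin{remark}
Let all sets be $\{1,\dots,\gamma\}$ with $\gamma>s$, and let $T$ be the leap
pattern. The translates $T+c$, $0\leq c\leq\gamma-2$, are disjoint. Use $s$ of
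them as the plan, and admit only tails of these translates as reservations.
Each table then has $\nu\gamma$ entries, and each transmission involves at most
$\gamma$ candidates. At least $\gamma-s$ intervals are free of conflict, since
every translate meets $(k,k+\gamma]$.

If $\alpha_\ell>0$, no interval shorter than $g_{\ell,j_0}$ is chosen once the
right side of (\ref{eq:guard}) is below $\alpha_\ell/\gamma^2$. Without
disturbances, all intervals are thus eventually $\gamma-1$ or $\gamma$. The
slow stationary sampling sought in \cite{hen15} is retained.
\end{remark}

\subsection{Performance}
We next quantify the factor $\kappa$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\nomI_\ell=\{1,\dots,\gamma\}$ for every $\ell$, with $\gamma>s$. For each
item below there is a plan, depending only on $n$, $s$ and $\gamma$, with the
following property. If $a\geq1$ and the processes are stabilizable with
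$\|A_\ell\|_{Q_\ell}\leq a$, then Algorithm~\ref{alg:mpc} gives
\[
J_\ell\leq25\,G^2H^4a^{2H}J_\ell^*
\]
for all $\ell$, all initial states and all $\alpha_\ell\geq0$.
\begin{enumerate}
\item[(a)] $H=(s+1)\nu(\nu+1)$ and $G=G_H$.
\item[(b)] $H=(s+1)q(\nu q+1)$ and $G=G_H$, where
$q=\lceil\gamma/(\gamma-s)\rceil$.
\item[(c)] $H=(s+1)\nu$ and $G=G_H$, provided that $\gamma\geq s\nu$.
\item[(d)] $H\leq6(s+1)\nu\log_2^2(6\nu)$, and $G$ depends only on $n$ and $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n,s\geq2$ and $a\geq1$. There are $s$ identical controllable single input
processes of order $n$, with $Q_\ell=I$, $R_\ell=1$ and $\|A_\ell\|=a$, and a
non-zero initial state, such that every policy gives
\[
\max_\ell\frac{J_\ell}{J_\ell^*}\geq\underline{\kappa}
=\frac{a^{2(ns-n-s)}}{n(n+1)},
\]
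whatever the sets $\nomI_\ell$ are.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Cost of sharing the network]\label{cor:order}
Fix $a>1$ and $\epsilon>0$. For $n\geq2$ and $\gamma>s\geq2$, let
$\overline{\kappa}$ be the smallest factor provided by Theorem~\ref{thm:upper}.
\begin{enumerate}
\item[(i)] If $s\leq(1-\epsilon)\gamma$, then $\ln\underline{\kappa}$ and
$\ln\overline{\kappa}$ are both $\Theta(ns)$ as $ns\to\infty$.
\item[(ii)] If $\gamma\geq s\nu$, then both are $(2+o(1))\,ns\ln a$ as
$\min\{n,s\}\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The two theorems give $\underline{\kappa}\leq\overline{\kappa}$. For (i), use
$ns-n-s\geq ns/4-1$ and item (b), where $q\leq\lceil1/\epsilon\rceil$ and hence
$H=O(ns)$. For (ii), use item (c). In both cases $\ln(G_H^2H^4)=O(n\ln s)$.
\end{proof}

\begin{remark}
Even for $\gamma=s+1$, item (d) gives an exponent of $a$ of order $ns\log^2n$,
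against the lower bound $2(ns-n-s)$. The gain in (d) comes from a compactness
argument and is not explicit.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Single Loop}
Take $(A,B)=(-1,1)$, $Q=R=1$, $\nomI=\{1,2\}$ and $\alpha>0$. The controller of
\cite{hen15} uses $p=1$, and near the origin the sampling cost makes it choose
$i=2$. Since $A^{(2)}=1$ and $B^{(2)}=0$, it follows that $x(k+2)=x(k)$ at all
sampling times. Small non-zero states therefore do not converge.

The leap pattern has $g_0=2$ and $g_1=1$. Lemma~\ref{lem:riccati} gives
\[
P^{[0]}=\frac53+P^{[1]},\qquad P^{[1]}=1+\frac{P^{[0]}}{1+P^{[0]}},
\]
so $P^{[0]}=(4+2\sqrt{10})/3\approx3.44$. With $t_0=0$,
Algorithm~\ref{alg:mpc} is exponentially stabilizing and gives
$J\leq P^{[0]}x(0)^2$ for every $\alpha$. The LQR cost is about $1.62\,x(0)^2$.

\subsection{Multiple Loops}
Take two copies of $A=\operatorname{diag}(2,-2)$, $B=(1,1)^T$, with
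$\nomI_\ell=\{1,2\}$. The hypotheses of \cite[Thm.~5]{hen15} hold with $p=2$.
The two sensors are forced to alternate. As $A^{(2)}=4I$ and
$B^{(2)}=(3,-1)^T$, the loop which transmits at even times satisfies
\[
(1,\,3)\,x(2k)=4^k\,(1,\,3)\,x(0)
\]
under every policy, even without disturbances. That theorem therefore needs an
additional hypothesis. The reason is that the controllability criterion as
quoted in \cite[Lemma~3]{hen15} does not exclude distinct eigenvalues with
equal $p$th powers.

Now permit $\nomI_\ell=\{1,2,3\}$, and take two controllable single input
processes of order four with eigenvalues $\pm2$ and $-1\pm\sqrt{-3}$. The
eigenvalue $4$ of $A^2$ has two independent eigenvectors, and the eigenvalue
$8$ of $A^3$ has three. Hence neither $p=2$ nor $p=3$ gives a stabilizable
pair, while $p=1$ leaves no room for the other loop. No constant period works.
Yet by Lemma~\ref{lem:leap} and Theorems~\ref{thm:transfer}
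and~\ref{thm:loop}, Algorithm~\ref{alg:mpc} stabilizes both loops with the gaps
$3,3,3,3,2$.

\section{Conclusions}\label{sec:conclusions}
For unconstrained linear processes with held inputs, self-triggered MPC with
reserved patterns stabilizes a shared network whenever any causal policy can
reject disturbances of finite duration. If the intervals $1,\dots,s+1$ are
permitted, stabilizability of the individual processes suffices. For a fixed
norm bound $a>1$, $n,s\geq2$ and a load bounded away from one, the worst case
ratio to the LQR cost is exponential in $ns$, and the controller attains this
order in the exponent.

We do not know whether the factor $\log^2n$ in Theorem~\ref{thm:upper}(d) is
needed when there is only one spare slot. Input constraints and packet losses
also remain to be treated.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:lift} and~\ref{lem:riccati}}
\label{app:lift}
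\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We may take $0\leq j<h$. Clearly (b) implies (a). Given (a), apply $u=0$ until
$t_j$ and then a stabilizing feedback for the lifted pair. State and input
decay exponentially, which gives (c).

Suppose that (b) fails at $j$. By the Hautus test there are $\eta\neq0$ and
$|\mu|\geq1$ with $\eta^*A^p=\mu\eta^*$ and $\eta^*\mathcal{B}_j=0$. A $T$-held
input vanishes before $t_0$. For $0\leq r<j$, its value on $[t_r,t_{r+1})$
enters $x(t_j)$ through the block column $r+h$ of $\mathcal{B}_j$. Hence
\[
\eta^*x(t_j+mp)=\mu^m\eta^*A^{t_j}x(0),\qquad m\geq0 .
\]
Since $t_j<p$ and $\eta^*A^p\neq0$, we have $\eta^*A^{t_j}\neq0$. So (c) fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:riccati}]
The least cost over the first $m\geq1$ of the intervals $g_j,g_{j+1},\dots$ is
a quadratic form in $x$. It is at least $\|x\|_Q^2$, nondecreasing in $m$, and
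bounded by Lemma~\ref{lem:lift}(b). Let $P^{[j]}$ be the limit of its matrix.
Then $\|x\|^2_{P^{[j]}}$ is a lower bound for the infinite-horizon cost.
Minimizing the cost of $i$ steps plus the terminal cost given by $P^{[j]}$
yields (\ref{eq:table}). Passing to the limit in the dynamic programming
recursion gives $P^{[j]}=P^{(g_j,j+1)}$. Summing this identity along the
trajectory generated by the gains $L^{(g_j,j+1)}$ shows that the lower bound is
attained.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
\begin{proof}
We may assume $J<\infty$. Let $\chi$ be the characteristic polynomial of $A$,
multiplied by a power of $z$ so that it has degree $n$. The roots of
$\psi=(z-1)\chi$ lie in $|z|\leq a$. For $t\in U$, apply
Definition~\ref{def:cover} to $a^{-\nu}\psi(az)$ and substitute $z/a$ for $z$.
This gives numbers $c_{t,l}$, zero unless $t+l\in T$ and $0\leq l\leq H$, which
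satisfy (\ref{eq:cover}) for $\psi$ and
\[
\sum_l|c_{t,l}|a^{-l}\leq G .
\]
Setting $z=1$ shows that $\sum_lc_{t,l}=1$. Put
\[
e_t(l)=c_{t,0}+\dots+c_{t,l}-1,\qquad0\leq l<H,
\]
and $e_t(l)=0$ for all other $l$. Then $|e_t(l)|\leq2Ga^l$. The difference
$e_t(l)-e_t(l-1)$ equals $c_{t,l}$ for $l\neq0$ and $c_{t,0}-1$ for $l=0$.
Therefore
\[
(z-1)\sum_{l=0}^{H-1}e_t(l)z^{H-1-l}=\sum_{l=0}^Hc_{t,l}z^{H-l}-z^H .
\]
The right side is divisible by $(z-1)\chi$. Define
\[
E_t(l)=\sum_{i=0}^{l-1}e_t(i)A^{l-1-i}.
\]
The Cayley--Hamilton theorem gives $E_t(H)=0$, and so $E_t(l)=0$ for all
$l\geq H$. For $0\leq l<H$ we have $\|E_t(l)\|_Q\leq2Gla^{H-1}$.

Let $u$ be the given input, $x$ its state trajectory, and
$\delta(t)=u(t)-u(t-1)$. Then $\delta$ vanishes outside $U$. With sums over
$t\in U\cap[0,k]$, set
\[
\tilde u(k)=u(k)+\sum_te_t(k-t)\delta(t).
\]
Then $\tilde u(k)-\tilde u(k-1)=\sum_tc_{t,k-t}\delta(t)$, which is zero for
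$k\notin T$. So $\tilde u$ is $T$-held. As the $e_t(l)$ are scalars, its state
trajectory is
\[
\tilde x(k)=x(k)+\sum_tE_t(k-t)B\delta(t).
\]

In the rest of the proof, norms of sequences are $\ell^2$ norms. From
$Bu(k)=x(k+1)-Ax(k)$ we get $\|Bu\|_Q\leq2a\|x\|_Q$, and hence
$\|B\delta\|_Q\leq4a\|x\|_Q$. Also $\|\delta\|_R\leq2\|u\|_R$. The bounds on
$e_t$ and $E_t$ do not depend on $t$, so Young's convolution inequality yields
\begin{align*}
\|\tilde u-u\|_R&\leq4GHa^H\|u\|_R,\\
\|\tilde x-x\|_Q&\leq4GH^2a^H\|x\|_Q .
\end{align*}
The cost of $\tilde u$ is thus at most $(1+4GH^2a^H)^2J\leq\kappa J$. The last
claim follows from Lemma~\ref{lem:lift}(c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grid}}\label{app:grid}
\begin{proof}
(a) Let $\lambda_1,\dots,\lambda_\nu$ be the roots of $\psi$. For $q\in\N^+$
put $y_l=\lambda_l^q$ and $\psi_q(y)=\prod_l(y-y_l)$. This polynomial is real,
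and $\psi(z)$ divides $\psi_q(z^q)$. By Newton's interpolation formula, the
remainder of $y^m$ modulo $\psi_q$, for $n\leq m\leq H$, is
\[
\sum_{i=0}^n\sigma_{m-i}(y_1,\dots,y_{i+1})\prod_{l=1}^i(y-y_l).
\]
Here $\sigma_{m-i}$ is the sum of all $\binom mi$ monomials of degree $m-i$ in
its arguments. Since $|y_l|\leq1$, the absolute values of the coefficients of
the remainder add up to at most
\[
\sum_{i=0}^n\binom Hi2^i\leq(2eH/n)^n\leq G_H^{1/2}.
\]

Fix $t\in U$ and attach the monomial $z^{t+H-k}$ to each time $k\in[t,t+H]$.
Consider a progression $k,k+q,\dots,k+mq$ in this window, with $m\geq n$.
Substitute $y=z^q$ above and multiply by the monomial of $k+mq$. This expresses
the monomial of $k$, modulo $\psi$, as a real combination of the monomials of
the last $\nu$ terms, with absolute coefficient sum at most $G_H^{1/2}$.

Let $S=T\cap[t,t+H]$. The points of $S'$ which witness $t\in S''$ lie in the
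window, because they are at least $t$ and at most $\max S$. Two applications of
the preceding step give (\ref{eq:cover}) with gain $G_H$.

(b) Call $\{r+iq+bp\mid0\leq i\leq n\}$ block $b$. Given $t\in r+d\Z$, take the
first $\nu$ blocks which start at or after $t+q+nd$. They end before
$t+q+nd+\nu p+nq$, so they lie in $S=T\cap[t,t+H]$. As $p\equiv\pm d\pmod q$,
their residues modulo $q$ are, in some order, those of $k,k+d,\dots,k+nd$ for
some $k\in[t,t+q)$ with $k\equiv t\pmod d$. Each of these $\nu$ numbers
precedes its block, and therefore belongs to $S'$. They are consecutive terms
of $t,t+d,\dots$, so $t\in S''$. Now apply (a).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:leap}}\label{app:leap}
\begin{proof}
The first claim is Lemma~\ref{lem:grid}(b) with $d=1$, $q=\gamma$ and
$p=\nu\gamma-1$.

For the converse, let $T\neq\Z$ have period $p$ and $h\leq n$ points per
period. Then $h\leq m$, where $m=\min\{n,p-1\}$. Choose $m$ distinct $p$th
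roots of unity other than $1$ which are closed under conjugation. If $m=p-1$,
take all of them. Otherwise $m=n\leq p-2$, and we take $n/2$ conjugate pairs.
Let $(A,B)$ be a real controllable single input pair of order $m$ with these
eigenvalues. Then $A^p=I$, and the $h$ columns of $\mathcal{B}_0$ add up to
$B^{(p)}=0$. So $\mathcal{B}_0$ has rank less than $m$, and
$(I,\mathcal{B}_0)$ is not stabilizable.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stair}}\label{app:stair}
\begin{proof}
\emph{Step 1: The pattern.}
A \emph{staircase of size $r$} consists of $r$ successive rows. Row $b$ has
$\lfloor r/b\rfloor$ points at distance $\gamma$, and it is followed by a gap
$\gamma-1$. These row lengths are those of the hyperbolic cross used in
universal interpolation \cite{sau18}. A staircase has at most $r(1+\ln r)$
points.

One period of $T$ consists of $3\nu$ successive staircases, where the size
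$r_i$ of the $i$th is the largest power of two dividing $i$. At most $3\nu/2^j$
of them have size $2^j$, so $\sum_ir_i\leq3\nu\log_2(6\nu)$. The period thus
satisfies $p\leq3\nu\gamma\log_2^2(6\nu)$. Take $H=2p$. Fix $t$ and put
\[
S=\{t+H-k\mid k\in T\cap[t,t+H]\}.
\]
There are finitely many such sets, so it suffices to find a gain for each. The
set $S$ contains the reflected images of the $3\nu$ staircases of one period.
In each of them, row $b$ lies in $\tau_0+b+\gamma\Z$ for some $\tau_0$
independent of $b$.

\emph{Step 2: A sequence $f$ which satisfies a linear recurrence of order at
most $r$ with non-zero characteristic roots, and which vanishes on a reflected
staircase of size $r$, is zero.}
Let $\mathcal{A}$ be the quotient of $\mathbb{C}[z]$ by the characteristic
polynomial. Then $\dim\mathcal{A}\leq r$, the element $z$ is invertible, and
$f(\tau)=\Lambda(z^\tau)$ for a linear functional $\Lambda$. Let $W_0=0$, and
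let $W_b$ be spanned by the $z^\tau$ with $\tau$ congruent to one of
$\tau_0+1,\dots,\tau_0+b$ modulo $\gamma$. Multiplication by $z$ induces a
surjection from $W_b/W_{b-1}$ onto $W_{b+1}/W_b$. The dimensions $d_b$ of
$W_b/W_{b-1}$ are hence nonincreasing, so $d_b\leq\lfloor r/b\rfloor$.

The space $W_b/W_{b-1}$ is spanned by the orbit of $z^{\tau_0+b}$ under the
invertible map given by multiplication by $z^\gamma$. Any $d_b$ consecutive
terms of this orbit therefore span it, and row $b$ supplies that many. By
induction $\Lambda$ vanishes on $W_r$. This space contains $r$ consecutive
powers of $z$, so it equals $\mathcal{A}$.

\emph{Step 3: There is $G\geq1$ such that}
\begin{equation}\label{eq:dual}
|f(H)|\leq G\max_{\tau\in S}|f(\tau)|
\end{equation}
\emph{for all $f(\tau)=\sum_{i=1}^\nu\beta_i\lambda_i^\tau$ with complex
$\beta_i\neq0$ and distinct $\lambda_i$, $0<|\lambda_i|\leq1$.}
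Otherwise there is a sequence of such functions with $f(H)=1$ and
$\max_S|f|\to0$. All limits below refer to this sequence, and we pass to
subsequences as needed. The difficulty is that roots may tend to zero at
different speeds.

We may assume that every ratio $|\lambda_i/\lambda_j|$ converges in
$[0,\infty]$. Put $i$ and $j$ in the same class if the limit is finite and
non-zero. Let class $c$ have $\nu_c$ members, so that $\sum_c\nu_c=\nu$, and
let $\rho_c\leq1$ be the modulus of one of its roots. Write
\[
\sum_{i\in c}\beta_i\lambda_i^\tau=M_c(\tau)f_c(\tau),\qquad
M_c(\tau)=b_c\rho_c^\tau,
\]
where $b_c>0$ is chosen so that $\max_{0\leq\tau<\nu_c}|f_c(\tau)|=1$. The
sequence $f_c$ satisfies the recurrence with the roots $\lambda_i/\rho_c$,
$i\in c$. We may assume that these roots and the first $\nu_c$ values of $f_c$
converge. Then $f_c$ converges pointwise to a sequence $\bar f_c\neq0$ which
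satisfies a recurrence of order $\nu_c$ with non-zero roots.

Let $D_c$ be the set of $\tau\in\{0,\dots,H\}$ at which
$M_c(\tau)=\max_{c'}M_{c'}(\tau)$. Since each $\ln M_c$ is affine in $\tau$,
the sets $D_c$ are intervals. They cover $\{0,\dots,H\}$, and we may assume
that they are constant along the sequence. Call $\tau$ interior to $D_c$ if
$\tau-1$ and $\tau+1$ belong to $D_c$. For such $\tau$ and $c'\neq c$,
\[
\frac{M_{c'}(\tau)}{M_c(\tau)}\leq
\min\Big\{\frac{\rho_c}{\rho_{c'}},\frac{\rho_{c'}}{\rho_c}\Big\}\to0 ,
\]
and so $f(\tau)/M_c(\tau)\to\bar f_c(\tau)$. Moreover
$M_c(\tau)\geq\max_{c'}M_{c'}(H)$. This is bounded away from zero, because
$f(H)=1$ and the numbers $f_{c'}(H)$ are bounded. Hence $\bar f_c$ vanishes at
all points of $S$ which are interior to $D_c$.

Some $D_c$ contains at least $3\nu_c\geq2\nu_c+1$ of the reflected starting
points of the $3\nu$ staircases. Then $2\nu_c-1$ consecutive staircases consist
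of points interior to $D_c$. There is a power of two in $[\nu_c,2\nu_c-1]$, and
it divides the index of one of them. That staircase has size at least $\nu_c$.
Step~2 gives $\bar f_c=0$, a contradiction.

\emph{Step 4: Duality.}
A solution of a recurrence of order $\nu$ depends continuously on the roots and
on its first $\nu$ values. The functions of Step~3 are dense in these data. So
(\ref{eq:dual}) holds for all solutions of all recurrences of order $\nu$ with
roots in the closed unit disc. In particular, for $\psi$ as in
Definition~\ref{def:cover}, it holds for $f(\tau)=\Lambda(z^\tau)$ with any
linear functional $\Lambda$ on $\mathbb{R}[z]/(\psi)$. By the separating
hyperplane theorem, $z^H$ lies in the convex hull of the elements
$\pm Gz^\tau$, $\tau\in S$. This is (\ref{eq:cover}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loop}}\label{app:loop}
\begin{proof}
The initial reservations are disjoint. The pair $(g_{\ell,j_0},j_0+1)$ only
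removes $k$ from the present reservation, and by Lemma~\ref{lem:riccati} it
gives equality in (\ref{eq:guard}). So it belongs to $\mathcal{F}$. Every
choice from $\mathcal{F}$ keeps the reservations disjoint, and the rules follow
by induction.

Fix a loop and omit its index. Let $k_0=0$, let $k_1<k_2<\dots$ be its
transmission times, and let $S(k_r,j_r)$ be its reservation when it transmits
at $k_r$. Put
\[
V_0=\|x(0)\|^2_{P^{(k_1,j_1)}},\qquad
V_r=\|x(k_r)\|^2_{P^{[j_r]}},\quad r\geq1 .
\]
Let $\hat x$ be the disturbance free prediction made at $k_r$.
Lemma~\ref{lem:riccati} and (\ref{eq:guard}) give, for all $r\geq0$,
\begin{multline}\label{eq:decrease}
\sum_{k=k_r}^{k_{r+1}-1}\big(\|\hat x(k)\|_Q^2+\|u(k)\|_R^2\big)\\
+\|\hat x(k_{r+1})\|^2_{P^{[j_{r+1}]}}\leq V_r .
\end{multline}
For $w=0$, summation yields $J\leq V_0$. By Lemma~\ref{lem:riccati}, $V_0$ is
the least cost among inputs which change only at time $0$ and on $T$. These
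include all $T$-held inputs.

Choose $\theta\in(0,1)$ with $(1-\theta^2)P^\bij\leq Q$ for all entries of the
table. The last term on the left of (\ref{eq:decrease}) is then at most
$\theta^2V_r$. By the triangle inequality,
\[
\sqrt{V_{r+1}}\leq\theta\sqrt{V_r}+C_1\sum_{l=k_r}^{k_{r+1}-1}\|w(l)\| .
\]
Put $\rho=\theta^{1/\gamma}$. As $k_{r+1}-k_r\leq\gamma$, iteration gives
\[
\sqrt{V_r}\leq\rho^{k_r}\sqrt{V_0}
+\frac{C_1}{\theta}\sum_{l<k_r}\rho^{k_r-l}\|w(l)\| .
\]
For $k_r\leq k<k_{r+1}$ we also have
\[
\|x(k)\|\leq C_2\Big(\sqrt{V_r}+\sum_{l=k_r}^{k-1}\|w(l)\|\Big).
\]
The constants $C_1$, $C_2$ depend only on the process, its weights and its
finite table. Taking the largest constants over the loops gives (\ref{eq:iss}).
We have only used that the selected pair lies in $\mathcal{F}$, which proves
the last claim.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:plan} and Theorem~\ref{thm:main}}
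\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Choose $v^0\in\mathcal{K}$ with $\phi(v^0)=0$, and a closed walk $\omega$ from
$v^0$ which visits all of $\mathcal{K}$. Its length $q$ is divisible by $d$.
After replacing $\omega$ by a repetition of itself, we may assume that there is
also a closed walk $\omega'$ from $v^0$ of length $q+d$. Starting at time $0$,
traverse $\omega$ exactly $\nu$ times and then $\omega'$ once, and extend
periodically. This gives a plan with period $p=(\nu+1)q+d$.

Let $v\in\mathcal{K}$ have $v_\ell=0$, and let $\omega$ visit $v$ after $r$
steps. Then $r\equiv\phi(v)\pmod d$, and $T_\ell$ contains $r+iq+bp$ for all
$0\leq i\leq n$ and $b\in\Z$. By Lemma~\ref{lem:grid}(b), $T_\ell$ covers
$\phi(v)+d\Z$, with a delay and a gain independent of $v$. Hence it covers
$U_\ell(\mathcal{K})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given (b), take the plan of Lemma~\ref{lem:plan}. By
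Theorem~\ref{thm:transfer}, each process is stabilizable on its pattern, and
Theorem~\ref{thm:loop} gives (c). By (\ref{eq:iss}), (c) implies (a).

Assume (a), and fix a stabilizing policy and the initial states. For each
disturbance $w$ with finitely many non-zero values, the walk of the ages
eventually stays in one component $\mathcal{K}(w)$. Reachability is a partial
order on the finitely many components. We can therefore choose $w$ such that no
component $\mathcal{K}(w')$ other than $\mathcal{K}=\mathcal{K}(w)$ is
reachable from $\mathcal{K}$. We show that $\mathcal{K}$ satisfies (b).

Let the walk $v(k)$ for $w$ lie in $\mathcal{K}$, and let $w(k)=0$, for all
$k\geq k_0$. Normalize $\phi$ so that $\phi(v(k_0))\equiv k_0$. This only
translates the patterns $U_\ell(\mathcal{K})$. Suppose that process $\ell$ is
not stabilizable on $U=U_\ell(\mathcal{K})$, and pick $t\in U$ with $t>k_0$.
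Let $(A_\ell^d,\mathcal{B})$ be the lifted pair of $U$ from $t$ to $t+d$. By
Lemma~\ref{lem:lift}, there are $\eta\neq0$ and $|\mu|\geq1$ with
$\eta^*A_\ell^d=\mu\eta^*$ and $\eta^*\mathcal{B}=0$.

By causality, the decisions up to time $t-1$ do not depend on $w_\ell(t-1)$. By
changing this value alone, we thus obtain a disturbance $w'$ for which
$\eta^*x_\ell(t)\neq0$. The new walk is still at $v(k_0)\in\mathcal{K}$ at time
$k_0$. By the choice of $w$ we have $\mathcal{K}(w')=\mathcal{K}$, so it never
leaves $\mathcal{K}$ after $k_0$. All later transmissions of sensor $\ell$ then
occur in $U$, and
\[
\eta^*x_\ell(t+md)=\mu^m\eta^*x_\ell(t),\qquad m\geq0 .
\]
This does not tend to zero, which contradicts (a).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:spare}}\label{app:spare}
\begin{proof}
In cases (i)--(iii) we find a plan in which every pattern covers $\Z$.
Theorem~\ref{thm:transfer}, applied to the LQR input, and
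Theorem~\ref{thm:loop} then give all claims. By Lemma~\ref{lem:plan}, it is
enough to find a component with $U_\ell(\mathcal{K})=\Z$ for all $\ell$.

(i) Here the plan is explicit. Take $T_\ell=T+\ell-1$, where $T$ is the leap
pattern. These sets are disjoint because all gaps of $T$ are at least
$\gamma-1\geq s$.

(ii) For $s=1$ the vertex $0$ has an edge to itself, so $d=1$. Let $s\geq2$,
and call a vertex \emph{full} if its entries are $0,\dots,s-1$ in some order.
Two moves lead from a full vertex to a full vertex. In the short move, the
oldest loop transmits, after an interval $s$. In the long move, the other $s-1$
loops take turns during $\gamma-s$ slots, with intervals $s-1$, and then the
oldest loop transmits, after an interval $\gamma$.

Each move applies a fixed permutation to the ages, so repeating it leads back
to the starting vertex. All vertices met by such moves from a given full vertex
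therefore lie in one component $\mathcal{K}$. Since $s$ short moves form a
closed walk, $d$ divides $s$. Given $\ell$, make short moves until loop $\ell$
has age $s-2$, then make a long move, and repeat. All intervals of loop $\ell$
are $s$ or $s-1$, and the latter occurs infinitely often. Its transmission
times thus meet every residue class modulo $s$, so $U_\ell(\mathcal{K})=\Z$.

(iii) Kawamura's theorem \cite{kaw24} states that, for positive integers
$\gamma_1,\dots,\gamma_m$ with $\sum_i1/\gamma_i\leq5/6$, there is a map
$\Z\to\{1,\dots,m\}$ which takes each value $i$ in every window of $\gamma_i$
consecutive integers. Apply it with one fictitious loop added, with
$\gamma_{s+1}$ large. The schedule graph of the $s+1$ loops is finite, so there
is also a periodic schedule. Leave the slots of the fictitious loop idle.

Let $\omega$ be one period of this schedule, of length $p$, and obtain
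$\omega'$ by deleting one idle slot. Deletion only shortens intervals, so
repeating either $\omega$ or $\omega\omega'$ gives a plan. Every loop transmits
in $\omega$, so the ages at the end of $\omega$ are the same in both plans.
This vertex lies on closed walks of lengths $p$ and $2p-1$, and its component
has $d=1$.

Finally, let all sets be $\{1,\dots,s\}$. Every vertex is then full, and the
short move is the only edge leaving it. Each component is a cycle of length
$s$, and each $U_\ell(\mathcal{K})$ is one residue class modulo $s$. Its lifted
pair is $(A_\ell^{(s)},B_\ell^{(s)})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
By Theorems~\ref{thm:transfer} and~\ref{thm:loop}, it suffices to find plans
whose patterns cover $\Z$ with the stated delay and gain. For (a) and (d), use
Lemmas~\ref{lem:leap} and~\ref{lem:stair} with $s+1$ in place of $\gamma$, and
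take the translates $T_\ell=T+\ell-1$.

(b) Note that $q\geq2$. Let block $b$ be $\{iq+b(\nu q+1)\mid0\leq i\leq n\}$,
and let $E$ be the union of all blocks. The gaps of $E$ are $q$ and $q+1$.
Assign the slots outside $E$ to the loops in cyclic order. A window of $\gamma$
slots contains at most $\lceil\gamma/q\rceil\leq\gamma-s$ points of $E$, so it
contains a slot of every loop.

Next divide the blocks into groups of $q$ consecutive blocks, and assign the
groups to the loops in cyclic order. The result is a plan. For every $t$ and
$\ell$, the window $[t,t+H]$ contains a whole group of loop $\ell$. Block $b$
lies in $b+q\Z$, so one block of this group consists of $\nu$ consecutive terms
of $t,t+q,\dots$. Lemma~\ref{lem:grid}(a) applies.

(c) Give the loops $\nu$ consecutive slots each, in cyclic order. The largest
gap is $(s-1)\nu+1\leq\gamma$. Every window $[t,t+H]$ contains $\nu$
consecutive slots of each loop, and Lemma~\ref{lem:grid}(a) applies again.
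\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $\mathbf{e}_0,\dots,\mathbf{e}_{n-1}$ be the standard basis, with indices
taken modulo $n$. Give each process the data
\[
A\mathbf{e}_{r+1}=a\mathbf{e}_r,\quad B=\mathbf{e}_{n-1},\quad
x(0)=\sum_{r=0}^{n-1}(-1)^r\mathbf{e}_r .
\]
The pair is controllable. The vector $y(k)=A^{-k}x(k)$ has norm
$a^{-k}\|x(k)\|$ and satisfies
\[
y(k)=x(0)+\sum_{t=0}^{k-1}a^{-t-1}u(t)\mathbf{e}_t .
\]
The input $u(t)=-(-1)^ta^{t+1}$, $0\leq t<n$, gives $x(n)=0$. Its cost shows
that $J^*\leq n(n+1)a^{2n}$.

Put $K=s(n-1)$. Some loop transmits at most $n-2$ times during $1,\dots,K-1$.
For this loop there is $r\in\{0,\dots,n-2\}$ such that none of these
transmission times is congruent to $r+1$ modulo $n$. Thus $u(t)=u(t-1)$
whenever $t\equiv r+1$ and $0\leq t<K$. These terms cancel in pairs in
\[
y_r(K)-ay_{r+1}(K)=(-1)^r(1+a)+\xi a^{-K}u(K-1),
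\]
where $\xi=1$ if $K-1\equiv r$ and $\xi=0$ otherwise. By the Cauchy--Schwarz
inequality,
\[
(1+a)^2\leq(2+a^2)\,a^{-2K}\big(\|x(K)\|^2+u(K-1)^2\big).
\]
Since $2+a^2\leq(1+a)^2$, this loop has $J\geq a^{2K}$. Dividing by the bound
on $J^*$ gives $\underline{\kappa}$.
\end{proof}

\end{document}
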